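# Making Q-learning minimax optimal: a learning rate policy driven by the action gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the learning rate can do for Q-learning when the update rule may not be changed. With the usual rates, Q-learning needs about $H^4/\varepsilon^2$ observations per state-action pair to reach accuracy $\varepsilon$, where $H$ is the effective horizon. The minimax order is $H^3/\varepsilon^2$. First, we construct a learning rate policy that closes this gap, up to logarithms, for every $\varepsilon\le 1$. The rate depends only on time and on the current action gaps, so it needs no memory besides the $Q$-table, which starts from a pessimistic constant. The guarantee covers the last iterate and its greedy policy. Second, we extend the result to a single trajectory when $\varepsilon$ is small. Third, we show that rates driven by the sign of the current error can converge to a wrong limit.

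## 1 Introduction

Let $\mathcal Z=\mathcal U\times\mathcal A$ be a finite set of state-action pairs, $\rho$ a discount factor, and $H=1/(1-\rho)$. The optimal $Q$-function $q^*$ is the root of
$$\mathbb E[m(q,X(z),z)]=0\quad\forall z\in\mathcal Z,\qquad m(q,X,z)=q(z)-R-\rho\max_{a}q(U,a),\tag{1}$$
where $X(z)=(U,R)$ gathers the next state and the reward obtained from $z$. Q-learning [20] looks for this root with the Robbins–Monro [17] recursion
$$q_{n+1}(z)=q_n(z)-\gamma_n(z)\,m(q_n,X_{n+1}(z),z).\tag{2}$$
Its user chooses only the initial table and the learning rate $\gamma_n(z)$.

The choice of the rate has a long history. Predefined sequences are studied in [6], and matrix gains in [5]. Data-driven rates go back to Kesten [12] and are surveyed in [8]. Mounjid and Lehalle [16] treat the rate as a control and ask how far a dynamic policy can improve (2). They propose a two-level policy built on a sign-based rule, PASS. A similar question has recently been studied for gradient descent, where adaptive steps beat the best predefined ones [9, 22].

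For Q-learning, the room for improvement is known. Every method needs order $H^3/\varepsilon^2$ observations per pair in the worst case [2]. Li, Cai, Chen, Wei and Chi [14] proved that (2), with constant or rescaled linear rates, needs order $H^4/\varepsilon^2$ up to logarithms. To our knowledge, all published methods that reach the minimax order either estimate the model or change the update rule.

We show that the update rule can be kept.

- First, we introduce the policy GAS, for "Gap-Annealed Steps". As in [16], it has two levels. The inner level reads the action gaps in the current table. The upper level is an explicit predefined schedule.
- Second, we prove that (2) with GAS and a constant pessimistic initial table is minimax optimal up to logarithms. After $\widetilde O(H^3/\varepsilon^2)$ iterations, the last table is $\varepsilon$-accurate and its greedy policy is $\varepsilon$-optimal (Theorem 1).
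- Third, for small $\varepsilon$, we obtain the same guarantee from $\widetilde O(H^3/(\mu_{\min}\varepsilon^2))$ steps of one ergodic trajectory, where $\mu_{\min}$ is the smallest stationary probability (Theorem 2).
- Finally, we give an example on which PASS converges to a wrong value. This is why our rate is fixed before the observation is drawn.

Section 2 sets the framework and Section 3 reviews the known rates. Section 4 presents the policy and the main results. Section 5 gives two examples. The proofs are in the appendix.

## 2 Reinforcement learning

We assume that $\rho\in[1/2,1)$ and that rewards lie in $[0,1]$. We write $d=|\mathcal Z|$, and $\|\cdot\|$ for the sup norm. For $X(z)=(U,R)$, we set $r(z)=\mathbb E[R]$ and $Pf(z)=\mathbb E[f(U)]$. A function on $\mathcal U$ is also viewed as a function of $z=(u,a)$.

For a policy $\pi:\mathcal U\to\mathcal A$, the subscript $\pi$ means restriction to the pairs $(u,\pi(u))$. The value of $\pi$ is $v^\pi=(I-\rho P_\pi)^{-1}r_\pi$. With $v^*=\max_a q^*$ and $\Delta=v^*-q^*\ge0$, we have
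$$v^*-v^\pi=(I-\rho P_\pi)^{-1}\Delta_\pi.\tag{3}$$

To a table $q_n$ we attach its value and its action gap,
$$v_n(u)=\max_a q_n(u,a),\qquad g_n(u,a)=v_n(u)-q_n(u,a).$$
Its greedy policy $\pi_n$ picks the first maximiser in a fixed order of $\mathcal A$.

**Observations.** Until Section 4.4 we work in the synchronous model, where the question of [14] was posed. At iteration $n$, every pair $z$ receives a copy $X_{n+1}(z)$ of $X(z)$, independent of the past, and all entries are updated from $q_n$.

**Remark 1.** A policy with unlimited side memory could solve the problem separately and use the rates only to push the table towards its answer. We exclude this by requiring that $\gamma_n(u,a)\in[0,1]$ be a function of $n$, $a$ and the row $q_n(u,\cdot)$.

## 3 Improvement of the convergence rate

### 3.1 Slow convergence rate

Take $q_0=0$ and a constant or rescaled linear rate. For $\rho\ge3/4$ and $N\gtrsim H^2$, there is a problem with four states on which the mean squared error of (2) after $N$ iterations is at least of order $H^4/(N\log^2N)$ [14]. The cause is the upward bias of a maximum of noisy entries.

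A pessimistic start alone does not remove this obstacle. With a deterministic rate common to all entries, starting from $-c$ subtracts the same number $c\prod_{n<N}(1-\gamma_n/H)$ from every entry of $q_N$. If we add an absorbing state with zero reward, this number is the error at that state. Hence the shift divides the sup-norm error by at most two.

### 3.2 Fast convergence rate

Table 1 lists model-free methods that reach the minimax order.

| Method | Update rule | Observations per pair | Range of $\varepsilon$ |
|---|---|---|---|
| Q-learning, usual rates [14] | (2) | $H^4/\varepsilon^2$, tight | $(0,1]$ |
| Variance reduction [18, 19] | modified | $H^3/\varepsilon^2$ | $(0,1]$ |
| Truncated variance reduction [10] | modified | $H^3/\varepsilon^2$ | $(0,\sqrt H]$ |
| Method of [21] | modified | $H^3/\varepsilon^2$ | $(0,H)$ |
| Mirror descent value iteration, last policy [13] | modified | $H^3/\varepsilon^2$ | $(0,1/H]$ |
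| **Q-learning with GAS** | **(2)** | $H^3/\varepsilon^2$ | $(0,1]$ |

*Table 1: Sample complexities, up to logarithms, compared with that of standard Q-learning.*

The closest work to our analysis is that of Kozuno et al. [13]. Their method belongs to the family of advantage learning [3, 4] and dynamic policy programming [1]. These methods subtract a multiple of the action gap from the update, so that actions are compared through averaged errors. We borrow this averaging idea, as well as the total variance argument of [2].

### 3.3 Conclusion

Two further ingredients are needed for (2). The gap correction must be produced by the learning rate alone. The averaging must also be shaped so that it benefits the last greedy policy, since no average of the iterates is stored.

## 4 Optimal policy for the learning rate $\gamma$

### 4.1 The inner level

The inner level takes a base rate $\gamma^o$, temperatures $\tau_n$, a number $b_0$, and times $n_2<n_3<N$.

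**Algorithm 1 (GAS).** Start from $q_0\equiv-Hb_0$ and run (2) with
$$\gamma_n(u,a)=\gamma^o\times\begin{cases}\exp\big(-g_n(u,a)/\tau_n\big),& n<n_2\quad\text{(selection)},\\ \mathbf 1\{a=\pi_n(u)\},& n_2\le n<n_3\quad\text{(evaluation)},\\ \mathbf 1\{g_n(u,a)>\varepsilon/2\},& n_3\le n<N\quad\text{(completion)}.\end{cases}$$

The first phase finds a good policy and the second computes its value. The third fills in the remaining entries without changing the greedy action. Rates that depend on Boltzmann weights have been used before for a different purpose, namely to offset unequal action frequencies [11].

### 4.2 The upper level

Fix $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and a sufficiently large absolute constant $K$. The integer $\nu$ equals $1$ until Section 4.4. We set
$$s=\frac{\varepsilon}{KH},\quad \ell=\log\frac{d}{\delta s},\quad\gamma^o=\frac{s^2}{\ell^2},\quad\eta=\nu\gamma^o,\quad\beta=\frac{3}{4H},\quad J=\Big\lceil\frac{H\log(1/s)}{\eta}\Big\rceil .$$
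The times are defined as follows:

- $n_1$ is the smallest integer with $(1-\eta\beta)^{n_1}\le s/H$;
- $n_2$ is the smallest integer with $(1+\eta\beta)^{n_2-n_1}\ge H$;
- $n_3=n_2+7J$ and $N=n_3+4J$.

Finally, we put $\beta_n=\beta$ for $n<n_1$, $\beta_n=-\beta$ for $n\ge n_1$, and
$$b_n=KH^6(1-\eta/H)^{n-n_2},\qquad\tau_n=\frac{b_n}{1-\beta_n}.$$
None of these quantities depends on the unknown transitions or rewards.

### 4.3 Main results

Throughout, $C$ denotes absolute constants that do not depend on $K$.

Because of the pessimistic start, the whole table rises at a known speed. We remove this motion by setting $\tilde q_n=q_n+Hb_n$ and $\tilde v_n=v_n+Hb_n$, which leaves the gaps unchanged. For $X_{n+1}(z)=(U,R)$, let
$$D_n(z)=R+\rho\tilde v_n(U)-\tilde v_n(u).$$

**Proposition 1.** *For $n<n_2$,*
$$\tilde q_{n+1}=\tilde q_n+\eta\,(D_n+\beta_ng_n+e_n),\qquad |e_n|\le CH^3g_n/b_n.\tag{4}$$

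The proof is in Appendix A. A constant rate would give (4) with $g_n$ in place of $\beta_ng_n$. Slowing an entry down while the table rises therefore cancels almost all of the force that closes its gap. In the moving frame, Q-learning behaves like advantage learning.

Actions are then ranked by a weighted sum of past observations. The weights increase until $n_1$, which erases the initial error. They decrease afterwards, which erases the fluctuation of the last iterate.

**Proposition 2.** *With probability at least $1-\delta/3$, we have $\|v^*-v^{\pi_{n_2}}\|\le CsH$.*

The proof is in Appendices B and C. It leads to our main result.

**Theorem 1.** *There is an absolute constant $K$ with the following property. For every problem of Section 2, every $\varepsilon\in(0,1]$ and every $\delta\in(0,1)$, Algorithm 1 performs*
$$N=O\Big(\frac{H^3}{\varepsilon^2}\log^3\frac{dH}{\delta\varepsilon}\Big)$$
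*iterations and, with probability at least $1-\delta$,*
$$\|q_N-q^*\|\le\varepsilon\qquad\text{and}\qquad\|v^{\pi_N}-v^*\|\le\varepsilon.\tag{5}$$

The proof is in Appendix D. By [2], no estimator of $q^*$ improves on this order by more than logarithmic factors. In particular, no other learning rate policy does.

**Remark 2.** The pessimistic start is essential to our proof. Its size is polynomial: $\|q_0\|=O(H^{23/2}\varepsilon^{-3/2})$. We do not know whether a policy allowed by Remark 1 can be minimax optimal from $q_0=0$. The schedule is tuned to the target $\varepsilon$, and its constants are chosen for the proof and not for numerical use.

### 4.4 Extension

We now turn to the asynchronous model of [16]. At time $t$, one pair $Z_t$ is visited. Given $Z_t$ and the past, the observation has the law of $X(Z_t)$, and only the entry $Z_t$ is updated.

**Assumption 1.** Almost surely, every pair is visited infinitely often.

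Fix $\nu\ge1$ and cut time into rounds. A round ends as soon as every pair has been visited $\nu$ times in it. During round $n$, the first $\nu$ visits to a pair use the $n$-th rule of Algorithm 1, evaluated on the current table. Later visits use the rate $0$. Visit counters are the only additional memory.

**Theorem 2.** *Suppose that Assumption 1 holds and that $\varepsilon\le(K\nu)^{-2}H^{-17}$.*

- *With probability at least $1-\delta$, the table $q_N$ obtained after $N$ rounds satisfies (5). Moreover, $\nu N=O(H^3\ell^3/\varepsilon^2)$.*
- *Suppose in addition that $(Z_t)$ is an ergodic Markov chain with mixing time $t_{\rm mix}$ and smallest stationary probability $\mu_{\min}$, and that $\nu=\lceil Kt_{\rm mix}\ell\rceil$. Then, with probability at least $1-\delta$, the $N$ rounds take $O\big(H^3\ell^3/(\mu_{\min}\varepsilon^2)\big)$ steps.*

In the second case $\nu$ grows only logarithmically in $1/\varepsilon$, so the condition on $\varepsilon$ holds whenever $\varepsilon$ is small enough. We have not optimised its exponents. For a constant rate, the leading term in [14] is $\widetilde O(H^4/(\mu_{\min}\varepsilon^2))$.

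## 5 Some examples

### 5.1 Two equivalent actions

Take one state and two actions with independent Bernoulli$(1/2)$ rewards $R^1,R^2$. With a small constant rate $\gamma$, the difference $G_n$ between the two entries satisfies
$$G_{n+1}=(1-\gamma)G_n+\gamma(R^1_{n+1}-R^2_{n+1}).$$
Since $v_n$ is the mean of the entries plus $|G_n|/2$, the stationary bias of each entry is $\rho H\,\mathbb E|G_\infty|/2\asymp H\sqrt\gamma$. Forgetting the initial error takes $\gamma N\gtrsim H$. The bias is then at least of order $H^{3/2}/\sqrt N$, whereas sample means achieve $H/\sqrt N$.

By (4), GAS replaces the factor $1-\gamma$ with $1-\gamma\beta_n$, up to the remainder $e_n$. The comparison of the actions gets a memory about $H$ times longer, while the value propagates at the same speed.

### 5.2 Drift estimation

We now estimate a mean, with $m(q,X)=q-X$ and i.i.d. Bernoulli$(1/3)$ observations. Let $q_0\in(0,1)$ and $\gamma_n=1/(n+3)$. Consider the version of PASS that uses $2\gamma_n$ when the current and previous values of $m$ have the same sign, and $\gamma_n$ otherwise.

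**Proposition 3.** *Almost surely $q_n\to2/7$, although $q^*=1/3$.*

The proof is in Appendix E. The convergence statement for PASS in [16, Theorem 1] therefore needs a further hypothesis: a rate that sees the current observation reweights it.

---

## Appendix A. Proof of Proposition 1

We treat both models together. We put $\iota=0$ in the synchronous model and $\iota=1$ in the setting of Theorem 2. The table $q_n$ is the one at the start of round $n$, and $\mathcal F_n$ is the history at that time. For each $z$, the $\nu$ observations used in round $n$ are independent copies of $X(z)$ given $\mathcal F_n$. The quantity $D_n(z)$ is now averaged over them.

For large $K$, the definitions give
$$sH\le\frac1K,\quad\nu sH\le1,\quad\eta\le s,\quad\eta N\le CH\ell,\quad b_0\le2KH^9s^{-3/2},\quad60\,\iota\eta b_0\le1.\tag{6}$$
For the bound on $b_0$, we use $n_2\le2+\log(H^2/s)/\log(1+\eta\beta)$ and $-\log(1-\eta/H)\le\frac32\log(1+\eta\beta)$. The last inequality then follows from $60\eta b_0\le120\sqrt K\,\nu H^{17/2}\sqrt\varepsilon$.

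For $n\le n_2$, define
$$w_{n_1}=1,\qquad w_n=(1-\eta\beta_n)w_{n+1},\qquad W_n=\frac{w_0}{\beta}+\eta\sum_{k<n}w_{k+1},\qquad\eta_n=\eta\,\frac{w_{n+1}}{w_n}.$$
Then $w_0\le s/H$ and $1/(2H)\le w_{n_2}\le1/H$. By telescoping,
$$W_n=w_n/\beta\quad(n\le n_1),\qquad W_n=(2-w_n)/\beta\quad(n\ge n_1).\tag{7}$$
Since $w_{n+1}b_{n+1}\le(1-\frac{\eta}{4H})w_nb_n$, (6) also yields
$$30\,\iota\eta b_nw_{n+1}\le\frac sH\Big(1-\frac\eta{4H}\Big)^n\quad(n<n_2),\qquad30\,\iota\eta b_n\le s\quad(n\ge n_1).\tag{8}$$

The next lemma contains Proposition 1.

**Lemma 1.** *For $n\le n_2$, we have $\|\tilde v_n\|\le2H$ and $g_n\le64H^3$. For $n<n_2$, the identity in (4) holds with*
$$|e_n|\le CH^3g_n/b_n+30\,\iota\eta b_n\le1.$$

*Proof.* We show by induction that $\|\tilde v_n\|\le2H$ and $w_ng_n\le12HW_n$. Both hold at $n=0$, where $\tilde q_0=0$. Assume them at $n$. By (7), $g_n\le64H^3$.

For an observation $X=(U,R)$,
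$$-m(q_n,X,z)=b_n+g_n(z)+D,\qquad D=R+\rho\tilde v_n(U)-\tilde v_n(u),\qquad|D|\le5H.$$
Let $t=g_n/\tau_n$, so that $0\le t\le2g_n/b_n$. Then
$$e^{-t}(b_n+g_n+D)-b_n=D+\beta_ng_n+(e^{-t}-1+t)\,b_n+(e^{-t}-1)(g_n+D).$$
The last two terms total at most $4g_n(g_n+5H)/b_n\le CH^3g_n/b_n\le1/2$ in absolute value. As $Hb_{n+1}=Hb_n-\eta b_n$, this proves the claim on $e_n$ when $\iota=0$.

When $\iota=1$, the table moves during the round. At $q_n$ we have $|m|\le2b_n$. An induction over the updates of the round shows that the table stays within $3\eta b_n$ of $q_n$ and that $|m|\le3b_n$. Gaps and values of $m$ thus move by at most $6\eta b_n$, and $e^{-t}$ by at most $12\eta$. This adds at most $30\eta b_n\le1/2$ to $|e_n|$.

We can now write
$$\tilde q_{n+1}=\tilde v_n-(1-\eta\beta_n)g_n+\eta(D_n+e_n).$$
Hence $\tilde v_{n+1}(u)$ lies between the minimum and the maximum over $a$ of $\tilde v_n+\eta(D_n+e_n)$. It follows that
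$$\|\tilde v_{n+1}\|\le(1-\eta)2H+\eta(2+2\rho H)=2H,\qquad\|\tilde v_{n+1}-\tilde v_n\|\le6\eta H.$$
Finally,
$$g_{n+1}=(1-\eta\beta_n)g_n+\tilde v_{n+1}-\tilde v_n-\eta(D_n+e_n),\tag{9}$$
so $w_{n+1}g_{n+1}\le w_ng_n+12\eta Hw_{n+1}\le12HW_{n+1}$. ∎

## Appendix B. Preparation for the proof of Proposition 2

Let $\sigma(z)$ be the standard deviation of $\rho v^*(U)$ under $X(z)$, and put $\bar\sigma=\sigma+\sqrt H\le2H$.

**Lemma 2.**

*(a) Every policy $\pi$ satisfies $(I-\rho P_\pi)^{-1}\sigma_\pi^2\le H^2$ and $(I-\rho P_\pi)^{-1}\bar\sigma_\pi\le9H^{3/2}$.*

*(b) Let $f_k\ge0$ be functions on $\mathcal U$ with $\|f_j\|\le8\lambda H^{3/2}$ and*
$$f_{k+1}\le(1-\eta_k+\eta_k\beta)f_k+\eta_k\max_a\,[\rho Pf_k+\lambda\bar\sigma]\qquad(j\le k<n).$$
*Then $\|f_k\|\le9\lambda H^{3/2}$ for $j\le k\le n$.*

*Proof.* Put $\phi=2Hv^*-(v^*)^2\in[0,H^2]$. Since $0\le\rho Pv^*\le v^*\le H$,
$$\phi-\rho P\phi\ge2H(v^*-\rho Pv^*)-(v^*)^2+(\rho Pv^*)^2+\sigma^2\ge\sigma^2 .$$
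Let $\Phi=\phi/\sqrt H+8H^{3/2}$, which lies between $8H^{3/2}$ and $9H^{3/2}$. As $1-\beta-\rho=1/(4H)$,
$$(1-\beta)\Phi-\rho P\Phi\ge\sigma^2/\sqrt H+\tfrac54\sqrt H\ge\bar\sigma .$$
These two inequalities give (a). The second gives $f_k\le\lambda\Phi$ by induction, which proves (b). ∎

To a sequence $F_k\in\mathbb R^{\mathcal Z}$, called the input, we associate the system started from $S_0=B_0=0$ and given by
$$\begin{aligned}L_k&=\rho PS_k+F_k-W_k\Delta,& y_k&=B_k-S_k+\max_aL_k,\\ S_{k+1}&=S_k+\eta_ky_k,& B_{k+1}&=B_k+\beta_k\eta_ky_k.\end{aligned}\tag{10}$$

**Lemma 3.** *Let $n\le n_2$. If two inputs satisfy $|F_k-F'_k|\le\lambda\bar\sigma$ for $k\le n$, then*
$$\|S_k-S_k'\|+\|y_k-y_k'\|+H\|B_k-B_k'\|\le C\lambda H^{3/2}\qquad(k\le n).$$
*If $|F_k|\le\lambda\bar\sigma+W_k\Delta$ for $k\le n$, the same bound holds for $\|S_k\|+\|y_k\|+H\|B_k\|$.*

*Proof.* For $k\le n_1$ we have $B_k=\beta S_k$, so Lemma 2(b) applies to $f_k=|S_k-S'_k|$.

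For $k\ge n_1$ we have $B_k=2\beta S_{n_1}-\beta S_k$. The additional term satisfies $2\beta\|f_{n_1}\|\le14\lambda\bar\sigma$, so the lemma applies from $j=n_1$ with $15\lambda$. The bounds on $B$ and $y$ follow from their expressions.

For the last claim, let $F'_k$ be $F_k$ clipped to $[-W_k\Delta,W_k\Delta]$. Every state has an action with $\Delta=0$, so $\max_a[F'_k-W_k\Delta]=0$. Hence $S'$, $B'$ and $y'$ vanish. ∎

We also use Freedman's inequality [7]. Let a martingale start at $0$, with increments bounded by $c$ and conditional variances summing to at most $V$. Then its terminal value exceeds $\sqrt{2Vt}+\frac23ct$ in absolute value with probability at most $2e^{-t}$.

We apply it at most $Cd\nu N$ times, always with $c\le5\eta H$. By (6), the choice $t=C\ell$ makes the total failure probability at most $\delta/3$ in each of the three phases. Each application then gives the bound
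$$C\big(\sqrt{V\ell}+s\big).\tag{11}$$

## Appendix C. Proof of Proposition 2

Let $x_n=\tilde v_n-v^*$ and write
$$D_n=-\Delta+\rho Px_n-x_n+\xi_{n+1}.$$
Given $\mathcal F_n$, the variable $\xi_{n+1}(z)$ is centred and bounded by $5H$. Its conditional variance is at most $(\bar\sigma(z)+\|x_n\|)^2/\nu\le25H^2/\nu$.

**Step (i): an exact identity.** Define
$$y_n=w_nx_n,\qquad S_n=\eta\sum_{k<n}w_{k+1}x_k,\qquad B_n=\sum_{k<n}(w_{k+1}-w_k)x_k,$$
$$F_n=w_0x_0+W_0\Delta+\eta\sum_{k<n}w_{k+1}(\xi_{k+1}+e_k).$$
We multiply (9) by $w_{n+1}$, sum over time and use summation by parts. This gives
$$w_ng_n=y_n+S_n-B_n-\big(\rho PS_n+F_n-W_n\Delta\big).\tag{12}$$
Since $\min_ag_n=0$, the triple $(S,B,y)$ solves (10) with input $F$.

**Step (ii): the noise.** Let $\xi^\circ_{k+1}=\xi_{k+1}\mathbf 1\{\|y_k\|\le\sqrt H\}$. The conditional variance of $w_{k+1}\xi^\circ_{k+1}$ is at most $16\bar\sigma^2/\nu$. Define
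$$M_n=\eta\sum_{k<n}w_{k+1}\xi^\circ_{k+1},\qquad\zeta_n=\eta\sum_{k<n}(1-\eta)^{n-1-k}w_{k+1}\xi^\circ_{k+1},$$
$$\zeta'_n=\eta\sum_{n_1\le k<n}(1-\eta)^{n-1-k}\xi_{k+1}.$$
Their conditional variances sum to at most $C\gamma^oH\ell\,\bar\sigma^2$, $C\gamma^o\bar\sigma^2$ and $C\gamma^oH^2$ respectively. By (11), with probability at least $1-\delta/3$,
$$|M_n|\le Cs\sqrt H\,\bar\sigma,\qquad|\zeta_n|\le Cs\bar\sigma,\qquad|\zeta_n'|\le CsH\qquad(n\le n_2).\tag{13}$$
We work on this event from now on.

**Step (iii): propagation of the error.** We prove by induction on $n\le n_2$ that
$$w_ng_n\le2W_n\Delta+KsH^2\qquad\text{and}\qquad\|y_n\|\le\sqrt H.\tag{14}$$
Assume (14) for all $k<n$, so that $\xi^\circ_{k+1}=\xi_{k+1}$ for these $k$.

*Sub-step (iii-1): the gaps.* For $k<n$, Lemma 1 and (8) give
$$w_{k+1}|e_k|\le\frac{CH^3}{b_k}\big(W_k\Delta+KsH^2\big)+\frac sH\Big(1-\frac\eta{4H}\Big)^k\le H^{-3}W_k\Delta+Cs.\tag{15}$$
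We sum the middle expression, using $\eta\sum_{k<n_2}b_k^{-1}\le1/(KH^5)$. Together with $|F_0|\le CsH$ and (13), this yields
$$|F_k|\le Cs\sqrt H\,\bar\sigma+H^{-2}W_k\Delta\qquad(k\le n).\tag{16}$$
Lemma 3 and (12) then give, for $k\le n$,
$$\|S_k\|+\|y_k\|+H\|B_k\|\le CsH^2,\qquad|w_kg_k-W_k\Delta|\le\tfrac14W_k\Delta+CsH^2.\tag{17}$$
For large $K$, this proves the first part of (14).

*Sub-step (iii-2): a sharper bound on $y_n$.* Let $(\hat S,\hat B,\hat y,\hat L)$ solve (10) with the smoothed input $\hat F_k=F_k-\zeta_k$. Then
$$\hat F_{k+1}-\hat F_k=\eta\zeta_k+\eta w_{k+1}e_k,\qquad\|y_n-\hat y_n\|\le CsH^{3/2},\tag{18}$$
the inequality coming from Lemma 3 and (13).

The input $\hat F$ also satisfies (16). So (17) holds for the smoothed system, with $\max_a\hat L_k-\hat L_k$ in place of $w_kg_k$. Hence, for $k<n$, every action that maximises $\hat L_k$ or $\hat L_{k+1}$ satisfies
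$$W_k\Delta\le CsH^2.\tag{19}$$

Set
$$\kappa_k=w_k/W_k\le\beta,\qquad\theta_k=W_{k+1}/W_k=1+\eta_k\kappa_k,\qquad p_k=\hat y_k-\kappa_k\hat S_k .$$
We compare $\hat L_{k+1}$ with $\theta_k\hat L_k$, because the terms in $\Delta$ then cancel:
$$\hat L_{k+1}-\theta_k\hat L_k=\eta_k\rho Pp_k+\hat F_{k+1}-\theta_k\hat F_k.\tag{20}$$
At the actions covered by (19), the bounds (13), (15), (16) and (18) give
$$|\hat F_{k+1}-\theta_k\hat F_k|\le\eta|\zeta_k|+\eta w_{k+1}|e_k|+\eta_k\beta|\hat F_k|\le C\eta_ks\bar\sigma .$$

On the other hand, $\max_a\hat L_k=\hat y_k+\hat S_k-\hat B_k$, so
$$\begin{aligned}\max_a\hat L_{k+1}-\theta_k\max_a\hat L_k={}&p_{k+1}-(1-\eta_k+\eta_k\beta_k)p_k\\&+(\kappa_{k+1}-\kappa_k)\hat S_{k+1}+\eta_k\kappa_k(\hat B_k-\beta_k\hat S_k).\end{aligned}$$
We have $\kappa_{k+1}=\kappa_k(1+\eta_k\beta_k)/\theta_k$, whence $|\kappa_{k+1}-\kappa_k|\le2\eta_k\beta^2$. The second line is therefore at most $C\eta_ks$ in absolute value.

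The left-hand side lies between the values of (20) at a maximiser of $\hat L_k$ and at a maximiser of $\hat L_{k+1}$. We obtain
$$|p_{k+1}|\le(1-\eta_k+\eta_k\beta)|p_k|+\eta_k\max_a\big[\rho P|p_k|+Cs\bar\sigma\big].$$
Since $\|p_0\|=w_0\|x_0\|\le s$, Lemma 2(b) gives $\|p_n\|\le CsH^{3/2}$. With (17) and (18),
$$\|y_n\|\le CsH^{3/2}\le C\sqrt H/K\le\sqrt H.$$
This closes the induction. In particular, (16) and (17) hold up to $n_2$.

**Step (iv): the last iterate has little weight.** For $n_1\le n\le n_2$, let $\check q_n=\tilde q_n-\zeta'_n$ and $\check x_n=\max_a\check q_n-v^*$. Then $\|\check x_n-x_n\|\le CsH$, and
$$\check q_{n+1}-\check q_n=\eta\big(\rho Px_n-x_n-\Delta+\beta_ng_n+e_n+\zeta'_n\big).\tag{21}$$

A maximiser of $\check q_n$ has $g_n\le CsH$. A maximiser of $\check q_{n+1}$ has $g_{n+1}\le CsH$, and so $g_n\le g_{n+1}+12\eta H\le CsH$ by (9). At these two actions, $\Delta\le CsH$ by (17), because $W_n\ge H$. Moreover, $|e_n|\le CsH$ there, by Lemma 1 and (8).

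The increment $\check x_{n+1}-\check x_n$ lies between the values of (21) at these actions. Hence
$$\|\check x_{n+1}\|\le(1-\eta/H)\|\check x_n\|+C\eta sH .$$
As $\check x_{n_1}=y_{n_1}$, we get $\|x_{n_2}\|\le CsH^2$. Since $w_{n_2}\le1/H$, this gives $\|y_{n_2}\|\le CsH$.

**Step (v): conclusion.** Let $\pi=\pi_{n_2}$. At $n=n_2$, the left-hand side of (12) vanishes on the pairs $(u,\pi(u))$. By (16), (17) and Step (iv),
$$\tfrac34W_{n_2}\Delta_\pi\le(\rho P_\pi-I)S_{n_2}+Cs\sqrt H\,\bar\sigma_\pi .$$
We apply the non-negative matrix $(I-\rho P_\pi)^{-1}$ and use (3), Lemma 2(a) and $W_{n_2}\ge H$:
$$0\le v^*-v^\pi\le\frac CH\big(\|S_{n_2}\|+sH^2\big)\le CsH.\qquad∎$$

## Appendix D. Proof of Theorems 1 and 2

We condition on $\mathcal F_{n_2}$ and work on the event of Proposition 2. Let $\pi=\pi_{n_2}$.

**Step (i): the greedy policy does not change.** Consider the auxiliary recursion that updates only the entries $(u,\pi(u))$, at rate $\gamma^o$, and uses them in place of the maximum in (1). It coincides with the evaluation phase as long as $\pi$ remains greedy.

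As in Lemma 1, an induction gives $\|\tilde v_n\|\le2H$ and
$$\tilde v_{n+1}=\tilde v_n+\eta\big((D_n)_\pi+e_n\big),\qquad\|e_n\|\le6\,\iota\eta b_{n_2}\le s.\tag{22}$$
Here we used that $|m|\le b_n+5H\le2b_{n_2}$ at the start of a round. When $\iota=1$, the table therefore moves by at most $3\eta b_{n_2}\le s$ during the round.

While $b_n\ge6H$, each update increases its entry, because $-m\ge b_n-5H-s>0$. Afterwards, the updated entries stay above $-6H^2-2H-1$, whereas the other entries are at most $2H-KH^7$. Thus $\pi$ remains greedy, and the two recursions coincide.

**Step (ii): evaluation.** Let $A=(1-\eta)I+\eta\rho P_\pi$. This matrix is non-negative with row sums $1-\eta/H$, so $\|A^J\|\le s$. For $n_2\le j\le n\le n_3$, (22) gives
$$\tilde v_n-v^\pi=A^{n-j}(\tilde v_j-v^\pi)+\eta\sum_{k=j}^{n-1}A^{n-1-k}\big((\xi_{k+1})_\pi+e_k\big).$$
The terms $e_k$ contribute at most $sH$. The first term is at most $3sH$ when $n-j\ge J$.

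We first take $j=n_2$. The conditional variances of the noise terms sum to at most $25\gamma^oH^3$. By (11) and Proposition 2,
$$\|x_n\|\le CsH^{3/2}\le\sqrt H\qquad(n_2+J\le n\le n_3).$$

We next take $j=n_2+J$ and $n=n_3$. By the last bound, we may multiply $\xi_{k+1}$ by $\mathbf 1\{\|x_k\|\le\sqrt H\}$. Its conditional variance is then at most $8(\sigma^2+H)/\nu$. By Jensen's inequality and Lemma 2(a), the conditional variances now sum to at most
$$\frac{8\eta^2}{\nu}\sum_{i\ge0}A^i(\sigma_\pi^2+H)=8\gamma^o(I-\rho P_\pi)^{-1}(\sigma_\pi^2+H)\le16\gamma^oH^2 .$$
Hence $\|\tilde v_{n_3}-v^\pi\|\le CsH$ by (11). Since $b_{n_3}\le KH^6s^7\le s$, we conclude that
$$\|v_{n_3}-v^*\|\le CsH,\tag{23}$$
outside an event of probability at most $\delta/3$.

**Step (iii): completion.** We condition on $\mathcal F_{n_3}$ and write $v=v_{n_3}$. Greedy entries are no longer updated. An entry with gap $g>\varepsilon/2$ has, after one update, a gap of at least $(1-\gamma^o)g-3\gamma^oH>0$. So $v$ and $\pi$ stay fixed, and $\pi_N=\pi$.

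The greedy entries have error at most $CsH$. This follows from (23), Proposition 2 and $v^\pi\le q^*_\pi\le v^*$.

Fix any other pair $z=(u,a)$. Its targets $R+\rho v(U)$ are i.i.d. with mean $\bar q=r(z)+\rho Pv(z)$, and $|\bar q-q^*(z)|\le CsH$. By Lemma 1, its starting value $h_0=q_{n_2}(z)$ satisfies $-3KH^7\le h_0-\bar q\le0$.

Let $h_i$ be its value after $i$ updates, if these are never switched off. By (11), outside an event of probability at most $\delta/3$, for all such pairs and all $i\le4J\nu$,
$$\big|h_i-\bar q-(1-\gamma^o)^i(h_0-\bar q)\big|\le CsH .$$
In particular, $q_N(z)\le q^*(z)+CsH$. For the lower bound, there are two cases.

- If the updates are switched off, then $q_N(z)\ge v(u)-\varepsilon/2\ge q^*(z)-\varepsilon/2-CsH$.
- Otherwise, $(1-\gamma^o)^{4J\nu}\le s^{4H}\le s^8$ gives $q_N(z)\ge q^*(z)-CsH$.

Since $sH=\varepsilon/K$, we obtain (5) for $K$ large. The three failure probabilities add up to at most $\delta$.

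**Step (iv): number of observations.** By (6),
$$\nu N\le CH\ell/\gamma^o=CK^2H^3\ell^3/\varepsilon^2 .$$
This proves Theorem 1 and the first part of Theorem 2.

For the second part, we use the following occupation bound from [15]. From any initial state, if $t\ge Ct_{\rm mix}\mu_{\min}^{-1}\log(4d/\delta')$, then with probability at least $1-\delta'$ every pair is visited at least $t\mu_{\min}/2$ times in $t$ steps.

We take $\delta'=\delta/N$ and $t=\lceil2\nu/\mu_{\min}\rceil$. This is allowed for large $K$, because $\log(4dN/\delta)\le C\ell$. By the strong Markov property and a union bound, with probability at least $1-\delta$ the $N$ rounds take at most $3\nu N/\mu_{\min}$ steps. ∎

## Appendix E. Proof of Proposition 3

All rates are at most $2/3$, so $q_n\in(0,1)$ and the sign of $m$ is determined by the observation. For $n\ge1$, the rate is thus $\gamma_n\omega_n$ with $\omega_n=1+\mathbf 1\{X_{n+1}=X_n\}$.

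We have $\mathbb E[\omega_n]=14/9$ and $\mathbb E[\omega_nX_{n+1}]=4/9$. The variables $\omega_n(X_{n+1}-2/7)$ are therefore bounded and centred. They are independent along even indices and along odd indices. Hence
$$T_n=\sum_{k\ge n}\gamma_k\omega_k(X_{k+1}-2/7)$$
is well defined and tends to $0$ almost surely.

The sequence $t_n=q_n-2/7+T_n$ satisfies $t_{n+1}=(1-\gamma_n\omega_n)t_n+\gamma_n\omega_nT_n$. Since $\sum_n\gamma_n\omega_n=\infty$, it tends to $0$. ∎
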